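# Strong Convergence of Stochastic Relaxed Inertial Forward-Backward-Forward Splitting: An Exact Criterion and a Global Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic relaxed inertial forward-backward-forward method (RISFBF) of Cui, Shanbhag, Staudigl and Vuong for solvable inclusions $0\in V(x)+T(x)$ in a separable Hilbert space, where $T$ is maximally monotone and $V$ is monotone and Lipschitz. Its iterates are known to converge weakly almost surely, and strongly if $V+T$ is demiregular. We show how far these statements can be improved, for a class of convergent parameter sequences containing those of the weak convergence theorem.

In infinite dimensions we construct a strictly convex function, with Lipschitz gradient and a minimizer, on which no nonconstant gradient trajectory converges in norm. On this one function, RISFBF and its averaged output almost surely fail to converge in norm from every starting point. This holds for every nonzero centered additive noise of finite variance and all batch sizes growing at least like $k^a$ with $a>1$. Without noise, they fail whenever the method starts at rest away from the solution.

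We also find the exact replacement for demiregularity. For unbiased oracles of bounded variance and batch sizes with summable reciprocals, strong convergence is guaranteed for all starting points and oracles if and only if the proximal point iteration for $V+T$ converges strongly from every starting point. This covers odd and affine operators.

## 1 Introduction

### 1.1 Problem formulation and motivation

Splitting methods in Hilbert spaces usually come with a weak convergence theorem, while the error that one wants to control is a norm. We examine the difference for the following problem.

**Problem 1.** Let $\mathsf H$ be a real separable Hilbert space, $T:\mathsf H\to2^{\mathsf H}$ maximally monotone, and $V:\mathsf H\to\mathsf H$ monotone and $L$-Lipschitz. Find $x$ with
$$0\in F(x):=V(x)+T(x).\tag{MI}$$

**Assumption 1.** The solution set $\mathsf S$ is nonempty.

Cui, Shanbhag, Staudigl and Vuong [12] add inertia, relaxation and mini-batch estimates $A_k,B_k$ of $V$ to Tseng's method [20]:
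$$
\begin{aligned}
Z_k&=X_k+\alpha_k(X_k-X_{k-1}),\\
Y_k&=J_{\lambda_kT}\big(Z_k-\lambda_kA_k(Z_k)\big),\\
X_{k+1}&=(1-\rho_k)Z_k+\rho_k\big[Y_k+\lambda_k(A_k(Z_k)-B_k(Y_k))\big].
\end{aligned}\tag{RISFBF}
$$
The method reports $\bar X_K=\sum_{k\le K}\rho_kY_k/\sum_{k\le K}\rho_k$.

They prove that $X_k$ converges weakly to a solution almost surely [12, Theorem 4.1]. They obtain strong convergence when $F$ is demiregular [12, Corollary 4.6]. This means that $x_n\to x$ whenever $v_n\in F(x_n)$, $v\in F(x)$, $x_n\rightharpoonup x$ and $v_n\to v$.

Two questions remain. What is the weakest condition on $F$ that guarantees strong convergence? When it fails, can a good starting point, averaging, larger batches or the noise itself restore strong convergence?

### 1.2 Motivating examples

**Example 1.1 (Linear inverse problems).** Let $T=0$ and $V(x)=Q(x-p)$, where $Q$ is compact, self-adjoint and positive definite on an infinite-dimensional space. For an orthonormal sequence $(e_n)$ we have $p+e_n\rightharpoonup p$ and $V(p+e_n)\to0$. So demiregularity already fails for this basic class.

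**Example 1.2 (Smoothing a classical counterexample).** Baillon [4] constructed a convex function $\varphi\ge0$ on $\ell^2$ whose subgradient flow has a trajectory that converges only weakly. It vanishes at $0$ and is infinite outside the nonnegative cone. Its Moreau envelope has a Lipschitz gradient and fits Problem 1.

However, $\operatorname{prox}_\varphi$ maps every nonpositive vector to $0$. Gradient trajectories of the envelope that start at such vectors therefore converge exponentially fast. This construction leaves open whether a smooth convex problem must always have good starting points other than its solutions.

### 1.3 Contributions

The results on RISFBF hold for the parameter sequences of Assumption 3 below.

(i) *A counterexample without good starting points.* We give an explicit strictly convex function on $\ell^2$, with Lipschitz gradient and minimizer $0$, on which no nonconstant gradient trajectory converges in norm. The same holds for the noise-free method started at $X_0=X_1\ne0$ (Theorem 4.6). It also holds, from every nonzero starting point, for gradient descent with a constant step at most $1/L$ and for the proximal point method with any constant step (Corollary 5.2).

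(ii) *Failure with probability one.* On the same function, take any nonzero centered additive noise of finite variance and any batch sizes $m_k\ge ck^a$ with $c>0$ and $a>1$. Then $\|X_k\|$ and $\|\bar X_k\|$ have a positive limit almost surely, from every starting point, including the solution itself (Theorem 4.6).

(iii) *An exact criterion.* Under the oracle assumptions of [12, Theorem 4.1], RISFBF is guaranteed to converge strongly exactly when every orbit of the resolvent $J_F$ does (Theorem 4.1). The guarantee thus depends only on $F$, and not on the splitting, the inertia or the relaxation. It applies to Example 1.1 (Corollary 5.1).

### 1.4 Related research

**Weak without strong convergence.** The classical examples are due to Genel and Lindenstrauss [13], Baillon [4], Güler [14] and Hundal [15]; see also [7]. Closest to our setting, Contreras and Peypouquet [11] extend Baillon's example to smooth functions and basic first-order methods. Recent examples concern Douglas–Rachford splitting for normal cones [10] and Cesàro means of alternating projections [8].

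To our knowledge, none of these examples fails from every non-solution point of the space. Kopecká and Paszkiewicz [16] obtain divergence of products of projections from every nonzero point, but the order of the projections depends on that point.

We borrow Baillon's idea of passing mass from each coordinate to the next. The new ingredient is a second mechanism that forces every nonconstant trajectory to feed this transport.

**Asymptotic equivalence.** Passty [18] transferred convergence properties from flows to discrete schemes. The notion of an almost-orbit is due to Miyadera and Kobayasi [17]; see also [1]. The equivalence theorems in [11, 14, 18] assume square-summable steps or a potential.

Our criterion needs neither assumption. We compare the method with the flow of the Yosida approximation and control the error by the energy of either path. The symmetry condition that we then apply comes from [5]. For demiregularity, see [2].

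**Inertial splitting.** The bound on the limiting relaxation in Assumption 3 is that of Boţ, Sedlmayer and Vuong [9]. The weights $b_k$ in Section 3.2 come from Attouch and Cabot [3]. Reading Tseng's step as a move along an element of $F(Y_k)$ goes back to Solodov and Svaiter [19].

**Outline.** Sections 2 and 3 fix the notation and rewrite the method. Section 4 proves the criterion and constructs the counterexample. Section 5 gives applications, and Section 6 concludes.

## 2 Preliminaries

We write $J_F=(\mathrm{Id}+F)^{-1}$. The operator $F$ is maximally monotone, so $J_F$ and $\mathrm{Id}-J_F$ are firmly nonexpansive [6]. The letters $c,C$ denote positive constants that may change between lines.

We use two *reference fields* $\mathcal B$, each with a number $\mu$:

- the *Yosida field* $\mathcal B=\mathrm{Id}-J_F$, with $\mu=1$;
- the *gradient field* $\mathcal B=\nabla f$, with $\mu=0$, when $T=0$ and $V=\nabla f$ for a convex $f$ with $\min f=0$.

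Both are monotone and Lipschitz, vanish on $\mathsf S$, and satisfy
$$\mathcal B(z)\in F(z-\mu\mathcal B(z)).\tag{2.1}$$
The equation $\dot z=-\mathcal B(z)$ defines a semigroup $(P_t)_{t\ge0}$ of nonexpansive maps.

Fix $p\in\mathsf S$. For the Yosida field, $\langle\mathcal B(z),z-p\rangle\ge\|\mathcal B(z)\|^2$, so every trajectory has $\int_0^\infty\|\dot z\|^2dt<\infty$. For the gradient field, differentiating $f(z)$ and $\|z-p\|^2$ gives
$$\int_s^\infty\|\dot z\|^2dt\le f(z(s)),\qquad \int_0^\infty f(z(t))\,dt\le\tfrac12\|z(0)-p\|^2.\tag{2.2}$$
Since $f(z(t))$ is nonincreasing, it follows that
$$tf(z(t))\le\tfrac12\|z(0)-p\|^2,\qquad tf(z(t))\to0.\tag{2.3}$$

A *grid* is a sequence $0=t_1<t_2<\cdots$ whose increments $h_k=t_{k+1}-t_k$ are bounded and bounded away from zero. The *shadowing error* of a sequence $(u_k)$ on a grid is
$$\Delta_n=\sup_{K\ge n}\|u_K-P_{t_K-t_n}u_n\|.$$
The semigroup property and nonexpansiveness give
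$$\Delta_{n'}\le2\Delta_n\qquad(n'\ge n).\tag{2.4}$$

## 3 Algorithm

### 3.1 Assumptions on the oracle and the parameters

The initial points $X_0,X_1$ are deterministic. Each of $A_k(Z_k)$ and $B_k(Y_k)$ averages $m_k$ fresh independent samples of a measurable oracle $\hat V(\cdot,\xi)$. Their errors are
$$U_k=A_k(Z_k)-V(Z_k),\qquad W_k=B_k(Y_k)-V(Y_k).$$

**Assumption 2.** For all $x$, we have $\mathbb E\hat V(x,\xi)=V(x)$ and $\mathbb E\|\hat V(x,\xi)-V(x)\|^2\le\sigma^2$. The batch sizes are deterministic and $\sum_k1/m_k<\infty$.

The exact oracle $\hat V=V$ is allowed. Both errors have second moment at most $\sigma^2/m_k$, and $W_k$ is centered given all samples drawn before it. By Lipschitz continuity, all iterates are square integrable.

**Assumption 3.** The parameters are deterministic and satisfy
$$0\le\alpha_k\le\bar\alpha<1,\qquad0<\lambda_k<1/L,\qquad0<\rho_k\le3(1-\bar\alpha)^2.$$
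Moreover $\alpha_k\to\bar\alpha$, $\lambda_k\to\lambda\in(0,1/L)$ and $\rho_k\to\rho$, where
$$0<\rho<\frac{2(1-\bar\alpha)^2}{(1+L\lambda)(2\bar\alpha^2-\bar\alpha+1)}.$$

This includes the parameters of the weak convergence theorem and of the gap estimate in [12]. It also includes Tseng's choice $\alpha_k=0$, $\rho_k=1$, which is the extragradient method when $T=0$.

### 3.2 Equivalent form of RISFBF

Put $d_k=X_k-X_{k-1}$ and
$$v_k=V(Y_k)+\lambda_k^{-1}(Z_k-Y_k)-A_k(Z_k).$$
The definition of the resolvent gives $v_k\in F(Y_k)$, and the last line of (RISFBF) reads
$$d_{k+1}=\alpha_kd_k-\rho_k\lambda_k(v_k+W_k).\tag{3.1}$$

Let $b_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\cdots$ and $b=1/(1-\bar\alpha)$. Then $b_k=1+\alpha_kb_{k+1}$, $1\le b_k\le b$ and $b_k\to b$. Define
$$u_k=X_k+(b_k-1)d_k,\qquad h_k=b_{k+1}\rho_k\lambda_k.$$
The $h_k$ are the increments of a grid. By (3.1),
$$u_{k+1}=u_k-h_k(v_k+W_k),\qquad v_k\in F(Y_k).\tag{3.2}$$
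The original variables are recovered as convex combinations:
$$X_k=X_{k-1}+\frac{u_k-X_{k-1}}{b_k},\qquad Z_k=X_k+\frac{u_k-X_k}{b_{k+1}}.\tag{3.3}$$

## 4 Analysis

The first subsection compares the method with a flow and proves the criterion. The second uses this comparison to analyze the counterexample.

### 4.1 An exact criterion for strong convergence

**Theorem 4.1 (Criterion).** *Under Assumption 1, the following are equivalent.*

(i) *The sequence $(J_F^kx)_k$ converges strongly for every $x\in\mathsf H$.*

(ii) *Every solution of $\dot z=J_F(z)-z$ converges strongly.*

(iii) *Whenever Assumptions 2 and 3 hold, and for all $X_0,X_1$, the iterates of RISFBF converge strongly to a point of $\mathsf S$ almost surely.*

(iv) *For some parameters satisfying Assumption 3, the method with the exact oracle converges strongly from every $X_0=X_1\in\operatorname{dom}T$.*

The proof rests on three lemmas. For sequences satisfying (3.2) on a grid and for $n<K\le\infty$, define
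$$\mathcal E_{n,K}=\sum_{n\le k<K}\big(\|v_k\|^2+\|u_k-Y_k\|^2\big).$$
For finite $K$, define also
$$\mathcal D_{n,K}=\sum_{n\le k<K}\Big(h_k\langle v_k,u_k-Y_k\rangle-\tfrac12h_k^2\|v_k\|^2\Big).$$
Note that $|\mathcal D_{n,K}|\le C\mathcal E_{n,K}$. For RISFBF we further put
$$\mathcal N_{n,K}=\|d_n\|^2+\sum_{n\le k<K}\big(\|U_k\|^2+\|W_k\|^2\big).$$

**Lemma 4.2 (Dissipation).** *Under Assumption 3 there are $k_0,c,C$, depending only on $L$ and the parameters, such that every run of RISFBF satisfies*
$$\mathcal D_{n,K}\ge c\Big(\mathcal E_{n,K}+\sum_{n\le k<K}\|d_k\|^2\Big)-C\mathcal N_{n,K}\qquad(k_0\le n<K<\infty).$$

*Proof.* Let $w_k=Z_k-Y_k$ and $e_k=\lambda_k(V(Z_k)-V(Y_k))$. Then
$$\lambda_k(v_k+U_k)=w_k-e_k,\qquad\|e_k\|\le L\lambda_k\|w_k\|.$$
Since $\sup_kL\lambda_k<1$, we get $\|w_k\|\le C(\|v_k\|+\|U_k\|)$. Moreover,
$$(1+L\lambda_k)\langle w_k-e_k,w_k\rangle-\|w_k-e_k\|^2=L\lambda_k\|w_k\|^2+(1-L\lambda_k)\langle e_k,w_k\rangle-\|e_k\|^2\ge0.$$
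With $s_k=\rho_k\lambda_kv_k$, these two estimates give
$$\langle s_k,w_k\rangle\ge\frac{\|s_k\|^2}{\rho_k(1+L\lambda_k)}-C\|U_k\|(\|s_k\|+\|U_k\|).$$

We have $u_k-Y_k=w_k+\alpha_k(b_{k+1}-1)d_k$. Hence the $k$th summand of $\mathcal D_{n,K}$ is
$$b_{k+1}\langle s_k,w_k\rangle+\alpha_kb_{k+1}(b_{k+1}-1)\langle s_k,d_k\rangle-\tfrac12b_{k+1}^2\|s_k\|^2,$$
and the middle coefficient is at most $\bar\alpha^2b^2$.

Write $|\cdot|$ for the $\ell^2$ norm over $n\le k<K$, and abbreviate $\mathcal N=\mathcal N_{n,K}$. By (3.1), $|d|\le\bar\alpha|d|+|s|+C\sqrt{\mathcal N}$, so $|d|\le b|s|+C\sqrt{\mathcal N}$. The Cauchy–Schwarz inequality now yields
$$\mathcal D_{n,K}\ge\Big[\inf_{k\ge n}\frac{b_{k+1}}{\rho_k(1+L\lambda_k)}-\bar\alpha^2b^3-\frac{b^2}2\Big]|s|^2-C\sqrt{\mathcal N}\big(|s|+\sqrt{\mathcal N}\big).$$
As $n\to\infty$, the bracket tends to
$$b\Big[\frac1{\rho(1+L\lambda)}-\frac{2\bar\alpha^2-\bar\alpha+1}{2(1-\bar\alpha)^2}\Big]>0.$$
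Young's inequality and the bound $\mathcal E_{n,K}+|d|^2\le C(|s|^2+\mathcal N)$ finish the proof. ∎

**Lemma 4.3 (Finite energy).** *Under Assumptions 1–3, for every $p\in\mathsf S$,*
$$\sum_k\mathbb E\big[\|v_k\|^2+\|u_k-Y_k\|^2+\|d_k\|^2+\langle v_k,Y_k-p\rangle\big]<\infty.$$
*In particular, $v_k$, $u_k-Y_k$ and $u_k-X_k$ tend to zero almost surely.*

*Proof.* Expand $\|u_{k+1}-p\|^2$ using (3.2), sum over $k_0\le k<K$, and take expectations. The terms linear in $W_k$ vanish, so
$$\sum_{k_0\le k<K}h_k\mathbb E\langle v_k,Y_k-p\rangle+\mathbb E\mathcal D_{k_0,K}\le\tfrac12\mathbb E\|u_{k_0}-p\|^2+C\sum_k\frac{\sigma^2}{m_k}.$$
Each $\langle v_k,Y_k-p\rangle$ is nonnegative by monotonicity. Apply Lemma 4.2 and let $K\to\infty$. ∎

**Lemma 4.4 (Comparison).** *Let (3.2) hold on a grid, and let $z$ be a trajectory of a reference field on $[t_n,\infty)$. Put*
$$\mathcal I_{n,K}=\int_{t_n}^{t_K}\|\dot z\|^2dt,\qquad M_K=-\sum_{n\le k<K}h_k\langle W_k,u_k-h_kv_k-z(t_{k+1})\rangle.$$
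*Then, with $C$ depending only on the grid,*
$$
\begin{aligned}
&\tfrac12\|u_K-z(t_K)\|^2+\mathcal D_{n,K}+\mu\mathcal I_{n,K}\\
&\qquad\le\tfrac12\|u_n-z(t_n)\|^2+C\sqrt{\mathcal E_{n,K}\mathcal I_{n,K}}+C\sum_{n\le k<K}\|W_k\|^2+M_K.
\end{aligned}\tag{4.1}
$$

*Proof.* On $[t_k,t_{k+1}]$ set $u(t)=u_k-(t-t_k)v_k$, $e=u-Y_k$, $v=\mathcal B(z)$ and $y=z-\mu v$. Then
$$u-z=(Y_k-y)+e-\mu v.$$
By (2.1) and monotonicity, $\langle v_k-v,Y_k-y\rangle\ge0$. Therefore
$$\frac d{dt}\,\tfrac12\|u-z\|^2\le-\langle v_k-v,e-\mu v\rangle=-\langle v_k,e\rangle+\langle e+\mu v_k,v\rangle-\mu\|v\|^2.$$
The integral of $\langle v_k,e\rangle$ over the interval is the $k$th summand of $\mathcal D_{n,K}$. The integral of $\|e+\mu v_k\|^2$ is at most $C$ times the $k$th summand of $\mathcal E_{n,K}$.

Passing from $u_k-h_kv_k$ to $u_{k+1}$ adds $\frac12h_k^2\|W_k\|^2$ and the $k$th increment of $M$. Sum over $k$ and apply the Cauchy–Schwarz inequality. ∎

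The square root in (4.1) can be absorbed in two ways. If $\mu=1$, we absorb it into $\mathcal I_{n,K}$ and obtain
$$\tfrac12\|u_K-z(t_K)\|^2\le\tfrac12\|u_n-z(t_n)\|^2+C\mathcal E_{n,K}+C\sum_{n\le k<K}\|W_k\|^2+M_K.\tag{4.2}$$
For RISFBF with $n\ge k_0$, and for either reference field, Lemma 4.2 gives instead
$$\tfrac12\|u_K-z(t_K)\|^2\le\tfrac12\|u_n-z(t_n)\|^2+C(\mathcal I_{n,K}+\mathcal N_{n,K})+M_K.\tag{4.3}$$

**Proposition 4.5 (Shadowing).** *Let Assumptions 1–3 hold.*

(a) *For the Yosida field, $\Delta_n\to0$ almost surely.*

(b) *Suppose that $T=0$, $V=\nabla f$ and $\inf_km_k/k^a>0$ for some $a>1$. Then, for the gradient field, $\Delta_n=O(n^{-\eta})$ almost surely whenever $0<2\eta<\min\{1,a-1\}$.*

*Proof.* Take $z(t)=P_{t-t_n}u_n$. This path is determined before iteration $n$, so $(M_K)_{K\ge n}$ is a martingale with $M_n=0$.

(a) By (4.2) and Lemma A.1,
$$\mathbb P(\Delta_n>r)\le Cr^{-2}\,\mathbb E[\mathcal E_{n,\infty}+\mathcal N_{n,\infty}].$$
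This tends to zero by Lemma 4.3. A subsequence of $(\Delta_n)$ thus tends to zero almost surely, and (2.4) extends this to the whole sequence.

(b) Convexity and smoothness give
$$f(u_k)\le\langle v_k,Y_k-p\rangle+\|v_k\|\|u_k-Y_k\|+\tfrac L2\|u_k-Y_k\|^2.$$
By Lemma 4.3,
$$\sum_k\mathbb E\big[f(u_k)+\|d_k\|^2\big]<\infty.\tag{4.4}$$
Choose deterministic indices $n_j\in[2^j,2^{j+1})$ at which the summand is at most $C2^{-j}$. By (2.2), $\mathcal I_{n,K}\le f(u_n)$. So (4.3) and Lemma A.1 give, for large $j$,
$$\mathbb P(\Delta_{n_j}>2^{-\eta j})\le C2^{2\eta j}\big(2^{-j}+2^{-(a-1)j}\big).$$
The right side is summable. Apply the Borel–Cantelli lemma and (2.4). ∎

*Proof of Theorem 4.1.* We use the Yosida field throughout.

(ii)⇒(iii). Every trajectory converges, so $\limsup_{K,K'\to\infty}\|u_K-u_{K'}\|\le2\Delta_n$ for every $n$. By Proposition 4.5(a), $(u_k)$ converges almost surely. By Lemma 4.3, $X_k$ and $Y_k$ have the same limit and $v_k\to0$. The graph of $F$ is closed, so the limit lies in $\mathsf S$.

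(iii)⇒(iv) is immediate.

(iv)⇒(ii). Let $z$ be a trajectory. Since $\int_0^\infty\|\dot z\|^2dt<\infty$, there are times $r_j\to\infty$ with $\mathcal B(z(r_j))\to0$. For the same reason, the oscillation of $z$ over intervals of fixed length tends to zero.

Start the noise-free method at $X_0=X_1=y_j:=J_F(z(r_j))\in\operatorname{dom}T$. Because $\mathcal B(z(r_j))\in F(y_j)$, nonexpansiveness of the resolvent gives
$$\|y_j-J_{\lambda_kT}(y_j-\lambda_kV(y_j))\|\le\lambda_k\|\mathcal B(z(r_j))\|.$$
Each map $Z_k\mapsto X_{k+1}$ is Lipschitz, and by this bound it moves $y_j$ by $o(1)$ as $j\to\infty$. By induction, $X_k-y_j\to0$ for each fixed $k$. In particular, $d_{k_0}$ and $u_{k_0}-z(r_j+t_{k_0})$ tend to zero.

Apply (4.3) with $n=k_0$ to the trajectory $z(r_j+\cdot)$. It gives
$$\epsilon_j:=\sup_{K\ge k_0}\|u_K-z(r_j+t_K)\|\longrightarrow0\qquad(j\to\infty).$$
For each $j$, the sequence $(u_K)$ converges by (iv). Since the grid has bounded increments, $\limsup_{t,t'\to\infty}\|z(t)-z(t')\|\le2\epsilon_j$. Hence $z$ converges.

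(i)⇔(ii). The iteration $u_{k+1}=J_F(u_k)$ satisfies (3.2) with $h_k=1$, $W_k=0$, $Y_k=u_{k+1}$ and $v_k=u_k-u_{k+1}$. Firm nonexpansiveness gives $\mathcal E_{1,\infty}<\infty$, so (4.2) yields $\Delta_n\to0$. Thus (ii) implies (i), as above.

For this iteration $\mathcal D_{n,K}=\mathcal E_{n,K}/4$. If $z$ is a trajectory and $u_1=z(r)$, then (4.1) gives
$$\sup_K\|u_K-z(r+t_K)\|^2\le C\int_r^\infty\|\dot z\|^2dt.$$
Letting $r\to\infty$ and arguing as in (iv)⇒(ii) shows that (i) implies (ii). ∎

### 4.2 A problem without good starting points

**Theorem 4.6 (Global counterexample).** *Let $\mathsf H$ be infinite-dimensional and $L>0$. There is a strictly convex $f:\mathsf H\to\mathbb R$, with $L$-Lipschitz gradient and minimizer $0$, such that the following hold for $T=0$ and $V=\nabla f$.*

(i) *Every solution of $\dot z=-\nabla f(z)$ with $z(0)\ne0$ satisfies $\lim_t\|z(t)\|>0$.*

(ii) *Let Assumption 3 hold, let the oracle be exact, and let $X_0=X_1\ne0$. Then $\lim_k\|X_k\|=\lim_k\|\bar X_k\|>0$.*

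(iii) *Let Assumption 3 hold. Let $\hat V(x,\xi)=\nabla f(x)+\xi$, where $\mathbb E\xi=0$ and $0<\mathbb E\|\xi\|^2<\infty$. Suppose that $\inf_km_k/k^a>0$ for some $a>1$. Then, for all $X_0,X_1\in\mathsf H$,*
$$\lim_k\|X_k\|=\lim_k\|\bar X_k\|>0\qquad\text{almost surely.}$$

*In each case the weak limit is $0$, so there is no convergence in norm.*

The function does not depend on the parameters, the noise or the batch sizes. The noise in (iii) may be one-dimensional and arbitrarily small.

**Construction.** Identify $\mathsf H$ with $\ell^2(\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$. Let $\mathsf H_+$ be the nonnegative cone, and write $x=x^+-x^-$ coordinatewise. With $n_i=2^{i+3}$, define
$$g(x)=\sum_{i\ge1}\frac1{2n_i^2}\int_0^1\big((x_i-n_i\theta x_{i+1})^+\big)^2\,n_i\theta^{n_i-1}\,d\theta.$$

Fix a bijection $\iota:\mathbb Z\to\mathbb N$. Let $\Pi$ be the bilateral shift of the standard basis given by $\Pi e_{\iota(j)}=e_{\iota(j+1)}$. Define
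$$q(x)=\tfrac12\|x^-\|^2+\tfrac12\|(x+\Pi x)^-\|^2.$$

Finally, let $\psi(s)=\int_0^se^{-1/r}dr$ and $\kappa=L/200$, and set
$$f(x)=\kappa\big[\psi(q(x))+\psi(g(x)/256)\big].\tag{4.5}$$

The term $g$ carries positive mass to ever higher coordinates and loses little of it. A trajectory that converges in norm must therefore stay close to $-\mathsf H_+$. There the term $q$ acts linearly and forces oscillating signs, which creates positive mass. The flatness of $\psi$ makes noise and discretization errors negligible in this argument.

**Lemma 4.7 (Regularity).** *The function $f$ is strictly convex, and $f\ge f(0)=0$. On the ball of radius $r$ about $0$, its gradient is Lipschitz with constant*
$$\ell(r):=\frac L{18}\exp\Big(-\frac1{5r^2}\Big).$$

*Proof.* Each summand of $g$ is convex in $(x_i,x_{i+1})$, and its gradient has Lipschitz constant at most $(1+n_i^2)/n_i^2\le2$. Splitting the sum into even and odd $i$ shows that $\nabla g$ is $4$-Lipschitz. In particular $g(x)\le2\|x\|^2$.

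The function $q$ is convex with $5$-Lipschitz gradient. Lemma A.2 now gives the stated constant, since $2\kappa(5+1/64)\le L/18$.

For strict convexity, suppose $x_i\ne y_i$. If one of these numbers is negative, the midpoint inequality is strict for $q$. Otherwise one of them is positive. The midpoint inequality is then strict for the $i$th integrand of $g$ at all small $\theta$, and hence for $g$. The convex, strictly increasing function $\psi$ preserves strictness. ∎

From now on $P_t$ is the gradient flow of $f$. Put $\delta(x)=\lim_t\|P_tx\|$. The limit exists because the norm is nonincreasing along the flow, and $\delta$ is constant along each trajectory.

**Lemma 4.8 (Positive mass survives).** *For every $x\in\mathsf H$,*
$$\delta(x)\ge\tfrac12\|x^+\|-\|x^-\|.$$

*Proof.* Nonexpansiveness gives $\delta(x)\ge\delta(x^+)-\|x^-\|$. It therefore suffices to treat $x\in\mathsf H_+$.

On $\mathsf H_+$ we have $q=0$, so $\nabla f(x)$ is $\nabla g(x)$ times a scalar in $[0,\kappa]$. Write $\partial_ig=Q_i-R_{i-1}$, where $R_0=0$ and
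$$Q_i=\frac1{n_i}\int_0^1(x_i-n_i\theta x_{i+1})^+\theta^{n_i-1}d\theta,\qquad R_i=\int_0^1(x_i-n_i\theta x_{i+1})^+\theta^{n_i}d\theta.$$
On $\mathsf H_+$ we have $0\le Q_i\le x_i/n_i^2$ and $0\le R_i\le x_i/n_i$. Euler steps of length at most $1/\kappa$ therefore preserve $\mathsf H_+$. The flow is their limit, so it preserves $\mathsf H_+$ too.

Let $\gamma_i=(x_i/n_i-x_{i+1})^+$ and $\gamma_0=0$. We claim that, on $\mathsf H_+$,
$$R_i(x_{i+1}+\gamma_i)\ge\frac{n_i}{n_i+2}Q_ix_i,\qquad Q_{i+1}\gamma_i\le\frac1{n_i}Q_ix_i.\tag{4.6}$$
Both inequalities are trivial if $x_i=0$. Otherwise write $n=n_i$ and $r=nx_{i+1}/x_i$.

If $r\ge1$, then $\gamma_i=0$ and
$$Q_i=\frac{x_ir^{-n}}{n^2(n+1)},\qquad R_i=\frac{x_ir^{-n-1}}{(n+1)(n+2)}.$$
The first inequality is then an equality, and the second is trivial.

If $r<1$, then $x_{i+1}+\gamma_i=x_i/n$ and
$$nQ_i=x_i\Big(\frac1n-\frac r{n+1}\Big),\qquad R_i=x_i\Big(\frac1{n+1}-\frac r{n+2}\Big).$$
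Hence
$$R_i-\frac{n^2}{n+2}Q_i=\frac{x_i(1-r)}{(n+1)(n+2)}\ge0,$$
which gives the first inequality. Also $Q_i\ge x_i/(n^2(n+1))$, so
$$Q_{i+1}\gamma_i\le\frac{x_{i+1}\gamma_i}{n^2}\le\frac{x_i^2}{4n^4}\le\frac{Q_ix_i}n.$$
This proves (4.6).

Now set $\omega_1=1$ and $\omega_{i+1}=\omega_i/(1-4/n_i)$. Since $\sum_i4/n_i=1/2$, all $\omega_i$ lie in $[1,2]$. The $C^1$ function
$$\Phi(x)=\tfrac12\sum_i\omega_ix_i^2-\tfrac12\sum_i\omega_{i+1}\gamma_i^2$$
satisfies $\frac14\|x\|^2\le\Phi(x)\le\|x\|^2$ on $\mathsf H_+$, because $\gamma_i\le x_i/n_i$ there. Its partial derivatives are
$$\partial_i\Phi=\omega_i(x_i+\gamma_{i-1})-\omega_{i+1}\gamma_i/n_i.$$
On $\mathsf H_+$ they obey
$$(1-2/n_i^2)\,\omega_i(x_i+\gamma_{i-1})\le\partial_i\Phi\le\omega_i(x_i+\gamma_{i-1}).$$
Combining this with (4.6), we obtain
$$
\begin{aligned}
-\langle\nabla g,\nabla\Phi\rangle
&=\sum_i\big(R_i\,\partial_{i+1}\Phi-Q_i\,\partial_i\Phi\big)\\
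&\ge\sum_i\Big[\omega_{i+1}\Big(1-\frac3{n_i}\Big)Q_ix_i-\omega_iQ_ix_i-\omega_{i+1}Q_{i+1}\gamma_i\Big]\\
&\ge\sum_i\Big[\omega_{i+1}\Big(1-\frac4{n_i}\Big)-\omega_i\Big]Q_ix_i=0.
\end{aligned}
$$
All these series converge absolutely. Thus $\Phi$ is nondecreasing along the flow in $\mathsf H_+$, and
$$\|P_tx\|^2\ge\Phi(P_tx)\ge\Phi(x)\ge\tfrac14\|x\|^2.\qquad∎$$

We turn to $q$. Its gradient is
$$\nabla q(x)=-x^--(\mathrm{Id}+\Pi^*)(x+\Pi x)^-\in-\mathsf H_+.$$
On $-\mathsf H_+$ it coincides with the linear operator $G=3\,\mathrm{Id}+\Pi+\Pi^*$, whose spectrum is $[1,5]$. Both maps are $5$-Lipschitz, and they agree at $x-x^+$. Hence
$$\|\nabla q(x)-Gx\|\le10\|x^+\|.\tag{4.7}$$

**Lemma 4.9 (Signs must oscillate).** *For $w\ne0$, the unit vectors $y_\tau=e^{-\tau G}w/\|e^{-\tau G}w\|$ satisfy $\liminf_{\tau\to\infty}\|y_\tau^+\|>0$.*

*Proof.* Index the coordinates by $\mathbb Z$ through $\iota$, and let $\hat w$ be the Fourier series of $w$. By Parseval's identity,
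$$\langle\Pi^my_\tau,y_\tau\rangle=\int_0^\pi\cos(m\vartheta)\,d\nu_\tau(\vartheta),$$
where $\nu_\tau$ is the probability measure on $[0,\pi]$ with density proportional to $e^{-4\tau\cos\vartheta}|\hat w(\vartheta)|^2$.

Let $\vartheta_0$ be the largest point of the support of $\nu_0$. It is positive because $\nu_0$ has a density. For $0\le\vartheta_1<\vartheta_2<\vartheta_0$,
$$\nu_\tau([0,\vartheta_1])\le\frac{e^{-4\tau(\cos\vartheta_1-\cos\vartheta_2)}}{\nu_0([\vartheta_2,\vartheta_0])}\longrightarrow0.$$
So $\nu_\tau$ concentrates at $\vartheta_0$.

Let $m$ be the least integer with $m\vartheta_0>\pi/2$. Then $m\vartheta_0\le\pi$, so
$$\langle\Pi^my_\tau,y_\tau\rangle\to\cos(m\vartheta_0)<0.$$
On the other hand, $\Pi$ preserves $\mathsf H_+$, so every unit vector $y$ satisfies $\langle\Pi^my,y\rangle\ge-2\|y^+\|$. ∎

The next proposition is the core of the argument. A sequence that follows the flow up to a polynomial error can converge to $0$ only at a polynomial rate. The flatness of $f$ will then rule out such a rate.

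**Proposition 4.10 (Rigidity).** *Let $(u_k)$ be any sequence on a grid with $\Delta_n=O(n^{-\eta})$, where $0<\eta\le1$. If $\|u_k\|\to0$, then $\|u_k\|=O(k^{-\eta/2})$.*

*Proof.* Write $t^{(j)}=t_{2^j}$, which is of order $2^j$. For large $j$ define
$$z(t)=P_{t-t^{(j-1)}}u_{2^{j-1}}\qquad\big(t^{(j)}\le t<t^{(j+1)}\big).$$
This defines a piecewise trajectory on some interval $[t_*,\infty)$ with $t_*\ge2$. It has the following properties.

- $z(t)\to0$, and $\|z(t_k)-u_k\|=O(k^{-\eta})$.
- Its jump at $t^{(j)}$ is $O(2^{-\eta j})$, since both one-sided values are that close to $u_{2^j}$.
- $f(z(t))=O(1/t)$, by (2.3).
- $\delta(z(t))=\delta(u_{2^{j-1}})\le\Delta_{2^{j-1}}=O(t^{-\eta})$, because $u_K\to0$.

Put $\varepsilon(t)=\psi'(q(z(t)))$. By Lemma A.2, $\varepsilon^2\le2f(z)/\kappa=O(1/t)$.

*Step 1: the term $g$ is negligible.* If $\|z\|\le4\|z^-\|$, then $g(z)\le2\|z\|^2\le64q(z)$. In this case
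$$\psi'(g(z)/256)\le\psi'(q(z)/4)=\varepsilon^4=O(t^{-2}).$$
Otherwise Lemma 4.8 gives
$$\|z\|\le2\delta(z)+3\|z^-\|\le2\delta(z)+\tfrac34\|z\|.$$
Then $\|z\|=O(t^{-\eta})$, so $\psi'(g(z)/256)\le\exp(-ct^{2\eta})=O(t^{-2})$ again.

Collecting the $g$-term and the jumps, we can write
$$dz=-\kappa\varepsilon\nabla q(z)\,dt+dE,\tag{4.8}$$
where $E$ has total variation $O(t^{-\eta})$ on $(t,\infty)$.

*Step 2: the positive part is small.* Since $-\nabla q\in\mathsf H_+$, equation (4.8) gives the coordinatewise inequality
$$z(t)\le z(t')-\int_{(t,t']}dE\qquad(t'>t).$$Letting $t'\to\infty$, we obtain
$$\|z(t)^+\|=O(t^{-\eta}).\tag{4.9}$$

*Step 3: the effective time grows slowly.* Let $\tau(t)=\kappa\int_{t_*}^t\varepsilon(s)\,ds$. Between jumps, convexity of $q$ and $g$ gives
$$\frac d{dt}\,\tfrac12\|z\|^2\le-\kappa\varepsilon q(z).$$
The jumps of $\|z\|^2$ are summable, so $\int_{t_*}^\infty\varepsilon q(z)\,ds<\infty$.

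If $\varepsilon(s)\ge s^{-2}$, then $1/q(z(s))\le2\ln s$. In all cases, therefore,
$$\varepsilon(s)\le s^{-2}+2\varepsilon(s)q(z(s))\ln s.$$
Integrate, divide by $\ln t$, and use dominated convergence. This yields
$$\tau(t)=o(\ln t).\tag{4.10}$$

*Step 4: linearization.* Let $w(t)=e^{\tau(t)G}z(t)$. By (4.8),
$$dw=e^{\tau G}\big[(Gz-\nabla q(z))\,d\tau+dE\big].$$
By (4.7), (4.9) and (4.10), the variation of $w$ on $(t^{(j)},t^{(j+1)}]$ is at most
$$Ce^{5\tau(t^{(j+1)})}\big(1+\tau(t^{(j+1)})\big)2^{-\eta j}=O(2^{-\eta j/2}).$$
Thus $w(t)$ converges to some $w_\infty$ at the rate $O(t^{-\eta/2})$. Since $\|e^{-\tau G}\|\le1$,
$$z(t)=e^{-\tau(t)G}w_\infty+O(t^{-\eta/2}).\tag{4.11}$$

Suppose $w_\infty\ne0$. By (4.10),
$$\|e^{-\tau(t)G}w_\infty\|\ge e^{-5\tau(t)}\|w_\infty\|=t^{-o(1)}.$$
Since $z(t)\to0$, we must have $\tau(t)\to\infty$. By (4.9) and (4.11), the positive part of $e^{-\tau(t)G}w_\infty$ has norm $O(t^{-\eta/2})$, which is negligible relative to the whole vector. This contradicts Lemma 4.9.

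Hence $w_\infty=0$, and (4.11) proves the claim. ∎

*Proof of Theorem 4.6.* We take $f$ from (4.5). By Lemma 4.7, $\|\nabla f(x)\|\le\ell(\|x\|)\|x\|$.

*Part (i).* The trajectory never reaches $0$, by uniqueness for Lipschitz equations. Suppose $\|z(t)\|\to0$. Apply Proposition 4.10 with $t_k=k-1$ and $u_k=z(t_k)$, for which $\Delta_n=0$. Since the norm is nonincreasing, we get $\|z(t)\|=O(t^{-1/2})$.

Then $\ell(\|z(t)\|)$ is integrable. But $\frac d{dt}\ln\|z\|\ge-\ell(\|z\|)$, so $\|z\|$ is bounded away from zero, a contradiction.

*Existence and equality of the limits in (ii) and (iii).* For the exact oracle the batch sizes play no role, so we may take $m_k=k^2$. Proposition 4.5(b) then applies in both cases. Fix an admissible $\eta$, and work on the almost sure event where that proposition and Lemma 4.3 hold.

Fix $n$ and put $z(t)=P_{t-t_n}u_n$. Both $\|X_k-z(t_k)\|$ and $\|Y_k-z(t_k)\|$ have upper limit at most $\Delta_n$. For $0<\theta<1$, the Cauchy–Schwarz inequality, (2.2) and (2.3) give
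$$\max_{\theta K\le k\le K}\|z(t_k)-z(t_K)\|^2\le t_K\,f\big(z(t_{\lceil\theta K\rceil})\big)\longrightarrow0.$$
The indices $k<\theta K$ carry total weight $O(\theta)$ in $\bar X_K$, and the iterates are bounded. Letting $\theta\to0$, we find
$$\limsup_K\|\bar X_K-z(t_K)\|\le\Delta_n.$$
Since $\|z(t)\|$ converges and $\Delta_n\to0$, the norms $\|X_k\|$ and $\|\bar X_k\|$ converge to a common limit.

*A consequence of norm convergence.* Suppose $\|X_k\|\to0$. Then $u_k\to0$, so Proposition 4.10 gives $\|u_k\|=O(k^{-\eta/2})$. By (3.3),
$$\|X_k\|\le\bar\alpha\|X_{k-1}\|+\|u_k\|,$$
so the same rate holds for $X_k$ and $Z_k$.

Moreover $\sum_kk^{2\eta}\mathbb E\|U_k\|^2<\infty$, so $\|U_k\|=O(k^{-\eta})$ almost surely. Since $Y_k=Z_k-\lambda_k(\nabla f(Z_k)+U_k)$, we conclude that, almost surely,
$$\|X_k\|\to0\quad\Longrightarrow\quad\|Y_k\|\le k^{-\eta/4}\ \text{ for all large }k.\tag{4.12}$$
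Put $\ell_k=\ell(k^{-\eta/4})$. This sequence is summable. Note also that $v_k=\nabla f(Y_k)$, because $T=0$.

*Part (ii).* Let $\beta=1-\bar\alpha$. We show by induction that
$$X_k\ne0,\qquad\|d_k\|\le\tfrac\beta2\|X_k\|.$$
This holds for $k=1$. Suppose it holds for $k$. The map $\mathrm{Id}-\lambda_k\nabla f$ is nonexpansive and fixes $0$, so $\|Y_k\|\le\|Z_k\|\le\frac32\|X_k\|$. Assumption 3 and Lemma 4.7 give
$$\rho_k\lambda_k\|v_k\|\le3\beta^2\cdot\tfrac1{18}\cdot\tfrac32\|X_k\|=\tfrac{\beta^2}4\|X_k\|.$$
By (3.1), $\|d_{k+1}\|\le\frac\beta2(1-\frac\beta2)\|X_k\|$. It follows that $\|X_{k+1}\|\ge(1-\frac\beta2)\|X_k\|$, which closes the induction.

Since $b_k-1\le1/\beta$, we obtain $\|u_k\|\ge\frac12\|X_k\|>0$ and $\|Y_k\|\le3\|u_k\|$. If $\|X_k\|\to0$, then (3.2) and (4.12) imply
$$\|u_{k+1}\|\ge(1-3h_k\ell_k)\|u_k\|$$
for all large $k$. Summability of $\ell_k$ keeps $\|u_k\|$ away from zero, a contradiction.

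*Part (iii).* Consider the increasing sequence of events
$$\Omega_n=\big\{\|X_k\|\to0,\text{ and }\|Y_k\|\le k^{-\eta/4}\text{ for all }k>n\big\}.$$
By (4.12), it suffices to prove $\mathbb P(\Omega_n)\to0$.

The noise is additive, so all the errors $U_k,W_k$ are independent, and the run is a measurable function of them. Take $n$ so large that $\sum_{k>n}h_k\ell_k\le1/4$, and fix every error except $W_n$. We claim that at most one value of $W_n$ produces a run in $\Omega_n$.

Take two such runs and denote their differences by tildes. Then $\tilde X_n=0$ and $\tilde u_k\to0$. Let $M=\sup_{k>n}\|\tilde u_k\|$, which is finite. By (3.3), $\|\tilde Z_k\|\le M$ for $k>n$.

The errors $U_k$ agree, so $\|\tilde Y_k\|\le2M$, and Lemma 4.7 gives $\|\tilde v_k\|\le2\ell_kM$. Summing (3.2) from $k>n$ to infinity yields
$$\|\tilde u_k\|\le\sum_{j\ge k}h_j\|\tilde v_j\|\le M/2.$$
Thus $M=0$. Since $\tilde u_{n+1}=-h_n\tilde W_n$, the two values of $W_n$ coincide.

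Fubini's theorem now gives
$$\mathbb P(\Omega_n)\le\sup_{w\in\mathsf H}\mathbb P(W_n=w).$$
Choose $e$ with $\mathbb E\langle\xi,e\rangle^2>0$. By the central limit theorem, the distribution functions of $\sqrt{m_n}\langle W_n,e\rangle$ converge to a continuous one, hence uniformly. Their largest jumps therefore tend to zero, and so does $\mathbb P(\Omega_n)$.

*Weak convergence.* By (2.3) and (4.4), $f$ tends to zero along the bounded paths $z(t)$ and $u_k$. Since $f$ is weakly lower semicontinuous, their only weak cluster point is $0$. By Lemma 4.3, $X_k$ and $Y_k$ also converge weakly to $0$, and hence so does $\bar X_k$. ∎

**Remark 4.1.** Part (iii) needs some restriction on the oracle beyond Assumption 2. Take $\alpha_k=0$ and $X_1\ne0$. Let the oracle be exact except at the point $Y_1=X_1-\lambda_1\nabla f(X_1)$. There, let its error be
$$\pm\big(X_1/(\rho_1\lambda_1)-\nabla f(Y_1)\big)$$
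with equal probabilities. Then $X_k=0$ for all $k\ge2$ with probability at least $2^{-m_1}$.

## 5 Applications

### 5.1 Strong convergence without demiregularity

**Corollary 5.1.** *Under Assumptions 1–3, RISFBF converges strongly almost surely in each of the following cases:*

(a) *there is $p\in\mathsf S$ with $F(2p-x)=-F(x)$ for all $x$, which includes odd $F$;*

(b) *the graph of $F$ is an affine subspace;*

(c) *$\mathsf S$ has nonempty interior.*

*Proof.* We verify condition (i) of Theorem 4.1.

In case (a), translate $p$ to the origin. (If $F$ is odd, then $0\in\mathsf S$ because $\mathsf S$ is convex and symmetric.) The map $J_F$ is then odd and nonexpansive, and $J_F^{k+1}x-J_F^kx\to0$. By the theorem of Baillon, Bruck and Reich [5], the iterates of a self-map of $\mathsf H$ with these three properties converge strongly.

Case (b) is a special case of (a), for any $p\in\mathsf S$.

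In case (c), the distance from $J_F^kx$ to each point of $\mathsf S$ is nonincreasing. A sequence with this property relative to a set with nonempty interior converges strongly [6, Proposition 5.10]. ∎

Case (b) covers Example 1.1, as well as solvable bilinear saddle-point problems with affine constraints.

### 5.2 Gradient descent and the proximal point method

**Corollary 5.2.** *Let $f$ be given by (4.5), and let $u_1\ne0$. Consider either*
$$u_{k+1}=u_k-h\nabla f(u_k)\quad(0<h\le1/L)\qquad\text{or}\qquad u_{k+1}=\operatorname{prox}_{hf}(u_k)\quad(h>0).$$
*Then $u_k\rightharpoonup0$ and $\lim_k\|u_k\|>0$.*

*Proof.* Both iterations satisfy (3.2) with $W_k=0$, taking $Y_k=u_k$ or $Y_k=u_{k+1}$ respectively. We use three standard facts about them: the norm $\|u_k\|$ is nonincreasing, $f(u_n)=O(1/n)$, and
$$f(u_{k+1})\le f(u_k)-\tfrac h2\|v_k\|^2.$$
They give weak convergence to $0$, and also $\mathcal E_{n,\infty}=O(1/n)$.

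For the trajectory started at $u_n$, (2.2) gives $\mathcal I_{n,K}\le f(u_n)=O(1/n)$. So (4.1) yields $\Delta_n=O(n^{-1/2})$.

Suppose $\|u_k\|\to0$. Proposition 4.10 gives $\|u_k\|=O(k^{-1/4})$, so $\sum_k\ell(\|u_k\|)<\infty$. Both iteration maps are injective and fix $0$, so no iterate vanishes. Finally, $\|Y_k\|\le\|u_k\|$ implies
$$\|u_{k+1}\|\ge\big(1-h\,\ell(\|u_k\|)\big)\|u_k\|.$$
This keeps $\|u_k\|$ away from zero, a contradiction. ∎

In particular, $\operatorname{prox}_f$ is a firmly nonexpansive self-map of the whole space, with a unique fixed point, and none of its other orbits converges in norm.

## 6 Conclusion

Under Assumptions 1–3, the demiregularity hypothesis of [12] can be weakened to strong convergence of all orbits of $J_F$, and no further. Without such a hypothesis, the weak convergence theorem cannot be upgraded even for strictly convex smooth minimization, even with positive probability, and even for the best starting point.

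Two cases remain open. Theorem 4.6(iii) does not cover batch sizes that satisfy $\sum_k1/m_k<\infty$ but grow more slowly than every $k^a$ with $a>1$, such as $k\ln^2k$. The criterion also requires inertia bounded away from one, and we do not know whether it extends to $\alpha_k\to1$.

## A Technical facts

**Lemma A.1.** *Let $(a_K)_{K\ge n}$ be nonnegative and adapted, and let $(M_K)_{K\ge n}$ be a martingale with $M_n=0$. Suppose $a_K\le R+M_K$ for all $K$, where $R\ge0$ is integrable. Then $\mathbb P(\sup_Ka_K>r)\le\mathbb ER/r$ for every $r>0$.*

*Proof.* Let $\nu$ be the first index with $a_\nu>r$. Optional stopping gives
$$r\,\mathbb P(\nu\le K)\le\mathbb Ea_{\nu\wedge K}\le\mathbb ER.$$
Let $K\to\infty$. ∎

**Lemma A.2.** *The function $\psi(s)=\int_0^se^{-1/r}dr$ satisfies $(\psi')^2\le2\psi$ on $[0,\infty)$. If $\varphi\ge0$ has a $\Lambda$-Lipschitz gradient and $\varphi(0)=0$, then $\nabla(\psi\circ\varphi)$ is Lipschitz on the ball of radius $r$ about $0$, with constant $2\Lambda\exp(-1/(\Lambda r^2))$.*

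*Proof.* Since $s^{-2}e^{-1/s}\le1$, the derivative of $(\psi')^2$ is at most $2\psi'$. Integrating from $0$ proves the first claim.

For the second claim, note that $\|\nabla\varphi\|^2\le2\Lambda\varphi$, and that $\varphi\le\Lambda r^2/2$ on the ball. Along a unit-speed segment in the ball, $\psi'(\varphi)\nabla\varphi$ is Lipschitz. Almost everywhere, its derivative has norm at most
$$\Lambda\psi'(\varphi)+2\Lambda\varphi\psi''(\varphi)=\Lambda(1+2/\varphi)e^{-1/\varphi}\le2\Lambda e^{-1/(2\varphi)},$$
with the value $0$ where $\varphi=0$. The last inequality uses $1+2y\le2e^{y/2}$ for $y\ge0$. Integrate along the segment. ∎
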